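# Identification and Estimation of Multi-Directional MR with Invalid Instruments: Exact Conditions and Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mendelian randomization (MR) for phenotypes that cause one another, when there is unmeasured confounding and the validity of the instruments is unknown. Xie et al. (2024) showed that two phenotypes with independent genetic variants are generically identifiable if each causal direction has two valid instruments. We solve the identification problem for any number $d$ of phenotypes and dependent variants. The set of models compatible with the data is a product of explicit polytopes, and this yields a necessary and sufficient graphical condition for each direct effect to be identified. A network can be fully identifiable although no variant is a valid instrument for any pair of phenotypes. For $d\ge3$, the least number of variants that identifies a complete network is exactly $d+3$. We also give an algorithm and prove that its sample size is optimal. With $g$ variants, random coefficients, and $t$ spare exclusions per equation, order $g^{2+2(d-1)/t}$ samples are sufficient and, in the worst case, necessary. For two phenotypes with two valid instruments per direction, this is $g^4$.

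## 1 Introduction

MR estimates causal effects from observational data by treating genetic variants as instrumental variables (IVs). A variant is a valid IV for $X\to Y$ if it meets three requirements:

- **A1.** [*Relevance*] It is associated with $X$.
- **A2.** [*Exclusion Restriction*] It reaches $Y$ only through $X$.
- **A3.** [*Randomness*] It is uncorrelated with the unmeasured confounders.

Pleiotropy often breaks A2 or A3. Feedback adds to the difficulty, since an instrument for one phenotype is then associated with the others too.

For a single known direction, invalid IVs can be handled by the *InSIDE assumption* (Bowden et al., 2015), the *majority rule* (Kang et al., 2016), the *plurality rule* (Guo et al., 2018), or *two valid IVs with rank-faithfulness* (Silva and Shimizu, 2017). Theorem 1 of Xie et al. (2024), our starting point, carries the last strategy over to two phenotypes with feedback. It assumes independent variants, two valid IVs for each existing effect, generic coefficients, and standardized effects below one. It proves that these conditions are sufficient with infinite data.

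Recently, Li et al. (2024) combined a plurality rule in one direction with heteroscedasticity in the other, and Mo and Zhao (2026) used independent non-Gaussian genetic effects. Both allow dependent variants, but they treat two phenotypes and need distributional assumptions that we do not make. Chen et al. (2024) identify acyclic networks under a majority rule, and Ni (2026) surveys results for cyclic networks. The closest algebraic result is that of Anandkumar et al. (2013), who give a sufficient expansion condition for recovering a sparse basis from its span. Our identification proofs use classical facts on transversal matroids (Bondy and Welsh, 1971; Brylawski, 1975; see Bonin et al., 2011). Dai et al. (2026) use related tools for models with independent non-Gaussian errors.

We make the following contributions:

1. We determine the identified set for any number of phenotypes, and characterize which equations and which single effects are identified (Theorem 1).
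2. We characterize full identifiability under a weaker orientation assumption, allowing a bounded number of variants to be non-generic (Theorem 2). We recover the theorem of Xie et al., prove a converse, and derive the sharp count $d+3$ (Corollaries 1 and 2).
3. We replace infinite data by matching upper and lower bounds on the sample size (Theorems 3 and 4). To our knowledge, these bounds are new even for two phenotypes.

## 2 Model Definition and IV Estimator

### 2.1 Multi-Directional MR Causal Models

Let $X=(X_1,\dots,X_d)^\top$, $d\ge2$, be phenotypes and $G=(G_1,\dots,G_g)^\top$, $g\ge1$, be variants, all centered. The model is
$$X=BX+\Gamma G+\varepsilon,\qquad \operatorname{Cov}(G,\varepsilon)=0. \tag{1}$$
Here $B_{ij}$ is the direct effect of $X_j$ on $X_i$, $B_{ii}=0$, and $H=I-B$ is invertible. We assume that $\operatorname{Cov}(G)$ is nonsingular and that $\sigma_i^2=\operatorname{Var}(X_i)\in(0,\infty)$. The errors are otherwise unrestricted, so confounding is arbitrary. If variants act on confounders, the linear projection of the errors on $G$ is included in $\Gamma G$. Xie et al. consider $d=2$ with independent variants.

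Let $E$ be the set of all $d+g$ observed variables, and identify $X_i$ with $i\in[d]=\{1,\dots,d\}$. The coefficients form the $d\times(d+g)$ matrix $A=[H,\,-\Gamma]$. We write $A_i$ for its $i$th row, $a_e$ for its column $e$, and $A[S]$ for the columns in $S\subseteq E$. Put
$$N_i=\{e:A_{ie}\ne0\},\qquad Z_i=E\setminus N_i,\qquad N_J=\textstyle\bigcup_{j\in J}N_j .$$
Equation $i$ *contains* $N_i$, which consists of $X_i$ and its parents, and *excludes* $Z_i$. The family $(N_i)$ is the *graph*.

Two models are *equivalent* if they give the same distribution of $(X,G)$. A quantity is *identified* in a class of models if it has the same value in all members of the class that are equivalent to the true model.

***Goal.*** We ask which entries of $A$ are identified when the graph is unknown, and how many samples are needed to find them. Competing models are not required to have any valid IVs.

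### 2.2 IV Estimator

Let $\Pi=\operatorname{Cov}(X,G)\operatorname{Cov}(G)^{-1}$ and $M=[I,\,-\Pi]$, with columns $m_e$. Both are determined by the distribution, and $A=HM$. Let $L$ be the row space of $M$.

**Proposition 1 (Equivalent Models).** *A matrix $A'$ is the coefficient matrix of a model equivalent to (1) if and only if its rows form a basis of $L$ and $A'_{ii}=1$ for all $i$.*

**Definition 1 (Pseudo-Residual).** Let $W\subseteq E$ have $d-1$ elements, with $M[W]$ of rank $d-1$. Let $u_W$ be a unit vector orthogonal to the columns of $M[W]$. The pseudo-residual relative to $W$ is $u_W^\top X$, and its *candidate equation* is $u_W^\top M\in L$.

If $W\subseteq Z_i$, the candidate equation is a multiple of $A_i$. This is the usual just-identified IV estimator. For $d=2$, independent variants and $W=\{G_j\}$, we obtain the pseudo-residual of Xie et al. up to scale. All proofs are in Appendix A.

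## 3 Identifiability of the Multi-Directional MR Model

We first show on an example which constraints reveal an equation, and then state the general results.

### 3.1 A Motivating Example

Take three phenotypes with all six effects nonzero and generic coefficients. Let $G_1,G_2,G_3$ act directly on $X_2$ and $X_3$. Let $G_4,G_5,G_6$ act on $X_1$ and $X_3$, and let $G_7,G_8,G_9$ act on $X_1$ and $X_2$. Every variant violates A2 for every ordered pair of phenotypes.

**Observation 1.** The columns of $M$ for $G_1,G_2,G_3$ lie in a plane of $\mathbb R^3$. Any two of them determine the plane, and the third confirms it. Its normal vector gives equation 1. The other two triples give equations 2 and 3.

**Observation 2.** Suppose $G_3$ is absent. Equation 1 could still be estimated if the graph were known. But any two vectors lie in a plane, so the data no longer single out $G_1,G_2$.

This suggests that an equation is identified when its exclusions still determine it after any one of them is removed.

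### 3.2 Main Identification Results

For $S\subseteq E$, let $\rho(S)$ be the largest number of variables in $S$ that can be matched to distinct equations containing them. It depends only on the graph.

**Assumption 1 (Faithfulness).** $\operatorname{rank}A[S]=\rho(S)$ for every $S\subseteq E$.

On each graph this holds outside a Lebesgue-null set of coefficients, because a minor that admits a perfect matching is a nonzero polynomial. Fixing $A_{ii}=1$ only rescales the rows. For $d=2$, the assumption says that no two variants acting directly on both phenotypes have proportional effects, and that effects along different paths do not cancel. These are the genericity and faithfulness conditions used by Xie et al.

**Definition 2 (Surplus and Ambiguity Set).** The *surplus* of equation $i$ is
$$t_i=\min_{\emptyset\ne J\subseteq[d]\setminus\{i\}}\big(|Z_i\cap N_J|-|J|\big).$$
Its *confirmed exclusions* $F_i$ and its *ambiguity set* $K_i$ are
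$$F_i=\{e\in Z_i:\rho(Z_i\setminus\{e\})=\rho(Z_i)\},\qquad K_i=\{k\in[d]:N_k\cap F_i=\emptyset\}.$$

We always have $i\in K_i$. The sets $F_i$ and $K_i$ can be computed from the graph in polynomial time by bipartite matching. By Hall's theorem, for every integer $t\ge0$,
$$t_i\ge t\iff \rho(Z_i\setminus D)=d-1\ \text{ for all } D\subseteq E \text{ with } |D|\le t. \tag{2}$$
Thus $t_i\ge0$ is the generic form of the classical rank condition for a known graph (Koopmans, 1949).

**Proposition 2 (Identifying True Equations).** *Suppose Assumption 1 holds. Let $0\ne v\in L$ and $Z(v)=\{e:v_e=0\}$. Then*
$$\operatorname{rank}M[Z(v)\setminus D]=d-1\quad\text{for all } D \text{ with } |D|\le1 \tag{3}$$
*if and only if $v$ is a multiple of a row $A_i$ with $t_i\ge1$.*

Condition (3) depends only on the distribution. It does not say which phenotype an equation belongs to. For that we use one of two assumptions.

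**Assumption 2 (Dominance).** $\sum_{j\ne i}|B_{ij}|\sigma_j<\sigma_i$ for every $i$.

**Assumption 3 (Loop Gain).** The product of the effects around every directed cycle has absolute value below one.

For $d=2$, Assumption 2 is the variance condition of Xie et al., with both inequalities strict. Assumption 3 is the cycle-product condition of Rothenhäusler et al. (2015). It is weaker than Assumption 2, since the $\sigma_i$ cancel around a cycle. Call $v\in L$ *$i$-dominant* if $\sum_{j\in[d]\setminus\{i\}}|v_j|\sigma_j<|v_i|\sigma_i$.

**Proposition 3 (Identifying Directions).**

*(a) Under Assumption 2, if a linear combination of the rows $A_k$, $k\in J$, is $i$-dominant, then $i\in J$.*

*(b) Under Assumption 3, the identity is the unique permutation $\pi$ maximizing $\prod_i|A_{\pi(i),i}|$. This remains true when the rows are multiplied by nonzero constants.*

We can now describe everything that the data determine.

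**Theorem 1 (Identified Set).** *Suppose Assumptions 1 and 2 hold. The coefficient matrices of the equivalent models satisfying these two assumptions are exactly the matrices whose $i$th row lies in*
$$\mathcal P_i=\big\{v\in\operatorname{span}(A_k:k\in K_i):\ v_i=1,\ v\text{ is $i$-dominant}\big\}$$
*for every $i$. Each $\mathcal P_i$ is a relatively open polytope of dimension $|K_i|-1$. In this class of models:*

*(a) Equation $i$ is identified if and only if $t_i\ge1$.*

*(b) A coefficient $A_{ie}$, $e\ne i$, is identified if and only if either no equation in $K_i$ contains $e$, or no equation in $K_i\setminus\{i\}$ contains $X_i$ or $e$.*

Sharp bounds on an unidentified direct effect are therefore the values of two linear programs.

**Example 1.** In Section 3.1 every surplus equals one, so under Assumption 2 all six effects are identified without any valid IV. If $G_3$ is absent, then $F_1=\emptyset$ and $K_1=\{1,2,3\}$. Every pair $(B_{12},B_{13})$ allowed by Assumption 2 then fits the data, while equations 2 and 3 remain identified.

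For the whole model, Assumption 3 is enough, and faithfulness can also be relaxed. Let $\mathcal M_s$ be the class of models that satisfy Assumption 3, and that satisfy Assumption 1 after the columns of at most $s$ variants are deleted from $A$. These variants are unknown, and their effects are arbitrary.

**Theorem 2 (Identifiability of the Multi-Directional MR Model).** *Let the true model satisfy Assumption 3, and be faithful after deleting a set $D_0$ of at most $s$ variants. It is identified in $\mathcal M_s$ if all surpluses are at least one after deleting $D_0$ together with any set of at most $s$ further variants. When $D_0=\emptyset$, this condition is also necessary.*

*In particular, under Assumptions 1 and 3, the matrix $A$ (the graph, the causal directions and all effects) is identified if and only if*
$$|N_J|\ge|J|+\max_{i\in J}|N_i|\qquad\text{for all }J\subseteq[d]\text{ with }|J|\ge2. \tag{4}$$

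The sufficient condition of Anandkumar et al. (2013) is (4) with the maximum taken over all $i\in[d]$, which is strictly stronger. For example, a complete three-phenotype network whose phenotypes have $2,2,3$ private variants satisfies (4) but not their condition.

**Corollary 1 (Two Phenotypes).** *Let $d=2$, with possibly dependent variants. Call $G_j$ valid for $X_1\to X_2$ if $\Gamma_{1j}\ne0=\Gamma_{2j}$, and symmetrically for $X_2\to X_1$.*

*(a) Theorem 1 of Xie et al., with genericity understood as Assumption 1, holds without independence of the variants.*

*(b) A faithful model with $0<|B_{12}B_{21}|<1$ is identified in $\mathcal M_s$ if and only if each direction has at least $s+2$ valid IVs.*

If the graph is known, one private variant per phenotype identifies any network. Two per phenotype suffice for an unknown graph, but far fewer are needed.

**Corollary 2 (Least Number of Variants).** *Let $d\ge3$. If the variants acting directly on $X_i$ are exactly $G_i,G_{i+1},G_{i+3}$ for each $i$, then (4) holds for every network among the phenotypes. If all $d(d-1)$ effects are nonzero, then (4) implies $g\ge d+3$.*

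## 4 NetPR Algorithm

We now turn Proposition 2 into a finite-sample procedure, NetPR (**Net**work **P**seudo-**R**esiduals). Step I finds the equations, and Step II assigns them to phenotypes.

The inputs are $n$ samples, a lower bound $t\ge1$ on the surpluses, and thresholds $\kappa,\lambda,\tau$. Let $\hat\Pi$ be the least-squares estimate of $\Pi$, and let $\hat M=[I,-\hat\Pi]$ have columns $\hat m_e$. A set $W$ of $d-1$ variables is a *$\kappa$-basis* if the smallest singular value $\sigma_{\min}(\hat M[W])$ is at least $\kappa$.

### 4.1 Step I: Finding the Equations

> **Algorithm 1 (FindEquations).** For every $\kappa$-basis $W$:
> 1. Compute a unit normal $\hat u_W$ to $\hat M[W]$, and the set $\hat Z(W)=\{e:|\hat u_W^\top\hat m_e|\le\lambda/\sqrt n\}$.
> 2. Accept $W$ if $\hat Z(W)\setminus D$ contains a $\kappa$-basis for every $D$ with $|D|\le t$.
> 3. If $W$ is accepted, record $\hat u_W$ with the support $\{e:|\hat u_W^\top\hat m_e|>\tau\}$.

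### 4.2 Step II: Inferring Causal Directions and Estimating the Effects

> **Algorithm 2 (OrientAndEstimate).**
> 1. Keep one recorded vector for each distinct support. Report failure unless exactly $d$ remain.
> 2. Order them as $u_1,\dots,u_d$ so as to maximize $\prod_i|u_{i,i}|$.
> 3. Return the supports in this order, and $\hat B_{ij}=-u_{i,j}/u_{i,i}$ for $j\ne i$.

For fixed $d$ and $t$, the running time is polynomial in $n$ and $g$.

### 4.3 Correctness and Optimality of the Algorithm

Faithfulness excludes exact coincidences among invalid variants. With many variants, however, near coincidences do occur. Finite-sample versions of the plurality rule control them by assumption (Guo, 2023). We instead make genericity quantitative by drawing the coefficients at random, and we compute the cost.

Fix $d\ge2$, $t\ge1$ and $\Lambda>1$, and put $q=d-1+t$. We treat the $n\times g$ genotype matrix $\mathbf G$ as fixed, with the eigenvalues of $\mathbf G^\top\mathbf G/n$ in $[1/\Lambda,\Lambda]$. The *free* coefficients are the $A_{ie}$ with $e\in N_i\setminus\{i\}$.

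**Definition 3 (Regular Ensemble).** A regular ensemble consists of a graph with $\min_it_i\ge t$ and a law for the free coefficients and the errors such that:

- **R1.** Almost surely, $|A_{ie}|\le\Lambda$ for all $i,e$, $\|H^{-1}\|\le\Lambda$, and all cycle products have absolute value at most $1-1/\Lambda$.
- **R2.** The free coefficients in any set of at most $q$ columns have a joint density bounded by $\Lambda$.
- **R3.** Given the coefficients, the errors are independent across individuals, and $\mathbb E e^{x\varepsilon_i}\le e^{\Lambda x^2/2}$ for all real $x$ and all $i$.

The algorithm does not know the ensemble, and the effects of a variant on different phenotypes may be dependent. Probabilities below are over both coefficients and errors.

**Theorem 3 (Correctness).** *For each $\eta\in(0,1)$ there are constants $\kappa,\lambda,\lambda',C_*$, depending only on $d,t,\Lambda,\eta$, with the following property. Let $\tau=\lambda'\sqrt{\log(2g)/n}$ and suppose*
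$$n\ge C_*\,g^{2+2(d-1)/t}.$$
*In every regular ensemble, with probability at least $1-\eta$, NetPR returns the true graph and $\max_{i,j}|\hat B_{ij}-B_{ij}|\le C_*\sqrt{\log(2g)/n}$.*

**Theorem 4 (Optimality).** *Let $\Lambda$ exceed a constant depending only on $d,t$. For each $\eta\in(0,1)$ there is $c_*>0$, depending only on $d,t,\Lambda,\eta$, with the following property. Suppose*
$$n\le c_*\,g^{2+2(d-1)/t}.$$
*For every genotype matrix as above and every procedure, there is a regular ensemble in which the procedure returns the true graph with probability at most $\eta$. There is also one in which its estimate of $B_{12}$ has error at least $1/(12d)$ with probability at least $(1-\eta)/2$.*

For two phenotypes with $k\ge2$ valid IVs per direction, the optimal sample size thus has order $g^{2k/(k-1)}$. It is $g^4$ for two valid IVs and $g^3$ for three.

## 5 Discussion

Dependence among measured variants, which Xie et al. left for future work, has no effect on identification once joint regression coefficients replace marginal correlations. Heritable confounders are a real obstacle. Two variants acting only through the same confounder have proportional columns in $\Gamma$ for all parameter values, so genericity does not stop them from imitating a valid pair. Theorem 2 tolerates $s$ such variants, and Corollary 1(b) gives the exact price.

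Our necessity statements concern model (1), in which the error law is unrestricted. Extra assumptions, such as those of Li et al. (2024) or Mo and Zhao (2026), can identify further effects. Theorem 4 is a worst-case bound for fixed $d$ and $t$, and particular ensembles may need fewer samples.

## 6 Conclusion

We determined which direct effects are identifiable in a linear MR network with feedback, confounding and unknown pleiotropy. We also found the order of the sample size needed to recover the network. The results are theoretical, and we report no experiments. Data-driven thresholds, efficient algorithms for large $d$, and nonlinear effects remain to be studied.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

An equivalent model has the same $M$. Hence $A'=H'M$, with $H'$ invertible and of unit diagonal.

Conversely, suppose the rows of $A'$ form a basis of $L$ and $A'_{ii}=1$. Then $A'=H'M$, where the first block $H'$ of $A'$ is invertible. Set $B'=I-H'$, $\Gamma'=H'\Pi$ and $\varepsilon'=H'(X-\Pi G)$. These satisfy (1) for the same $(X,G)$. ∎

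### A.2 A Lemma on Circuits

A *circuit* is a minimal set of variables whose columns in $M$ are linearly dependent. Since $A=HM$, every equivalent model has the same column ranks and circuits as $M$. A set $S$ *meets* equation $i$ if $S\cap N_i\neq\emptyset$. Put $L(F)=\{v\in L:v_e=0\text{ for all }e\in F\}$.

The following lemma is a matrix form of the classical facts cited in Section 1. In matroid language, $(E\setminus F_i)_i$ is the maximal presentation of a transversal matroid. We include a proof.

**Lemma 1.** *(a) $A$ is faithful if and only if every circuit $S$ meets at most $|S|-1$ equations.*

*If $A$ is faithful, the following also hold.*

*(b) If $F$ is a union of circuits, the columns of $A[F]$ span the coordinate subspace indexed by the equations that $F$ meets. The rows of $A$ that vanish on $F$ form a basis of $L(F)$.*

*(c) $F_i$ is the union of the circuits inside $Z_i$, and $L(F_i)=\operatorname{span}(A_k:k\in K_i)$. Moreover, $K_i=\{i\}$ if and only if $t_i\ge1$.*

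*(d) Every equivalent $A'$ with $A'_i\in L(F_i)$ for all $i$ is faithful.*

*Proof.* (a) Let $A$ be faithful and $S$ a circuit. Then $\rho(S)<|S|$, so Hall's theorem gives $S'\subseteq S$ meeting fewer than $|S'|$ equations. The columns of $S'$ are dependent, so $S'=S$.

Conversely, under the stated condition a matchable set contains no circuit, and so it is independent. This gives $\operatorname{rank}A[S]\ge\rho(S)$ for all $S$. The reverse inequality always holds, because a nonzero minor contains a perfect matching.

(b) A circuit $S$ has rank $|S|-1$, and its columns are supported on at most $|S|-1$ coordinates. They therefore span that coordinate subspace. Summing over the circuits in $F$ gives the first claim. It follows that $c^\top A$ vanishes on $F$ exactly when $c_k=0$ for every equation $k$ that $F$ meets. This is the second claim.

(c) Deleting $e$ preserves the rank of $Z_i$ exactly when $e$ lies in a circuit inside $Z_i$. This describes $F_i$, and (b) then gives $L(F_i)$. Hence $K_i=\{i\}$ if and only if $F_i$ has rank $d-1$.

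If $F_i$ has rank $d-1$, so does $Z_i$. Deleting an element of $F_i$ preserves this rank by definition, and deleting any other element leaves $F_i$ intact. So $t_i\ge1$ by (2). Conversely, $t_i\ge1$ implies that $F_i=Z_i$ and that this set has rank $d-1$.

(d) If a circuit does not meet equation $i$ of $A$, it lies in $F_i$, and so it does not meet equation $i$ of $A'$. Now apply (a). ∎

### A.3 Proof of Proposition 2

Suppose (3) holds. Then every element of $Z(v)$ lies in a circuit inside $Z(v)$, and $L(Z(v))$ is the line spanned by $v$. By Lemma 1(b), some row $A_i$ spans this line. Thus $Z_i=Z(v)$, and (2) gives $t_i\ge1$. The converse follows from (2) and Assumption 1. ∎

### A.4 Proof of Proposition 3

(a) Let $v=\sum_{k\in J}c_kA_k$ and $i\notin J$. The triangle inequality and Assumption 2 give
$$\sum_{l\in J}|v_l|\sigma_l\ \ge\ \sum_{k\in J}|c_k|\Big(\sigma_k-\sum_{l\in J}|B_{kl}|\sigma_l\Big)\ \ge\ \sum_{k\in J}|c_k||B_{ki}|\sigma_i\ \ge\ |v_i|\sigma_i .$$
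So $v$ is not $i$-dominant.

(b) The identity gives the value $1$. Any other permutation gives the product of the absolute cycle products over its nontrivial cycles, which is below $1$. Rescaling the rows multiplies all these values by the same positive number. ∎

### A.5 Proof of Theorem 1

Let $A'$ be an equivalent model satisfying Assumptions 1 and 2. The set $F_i$, computed from $A$, is a union of circuits. Lemma 1(b), applied to $A'$, gives $L(F_i)=\operatorname{span}(A'_k:k\in J)$ for some $J$. This space contains the $i$-dominant vector $A_i$. Both models have the same $\sigma_j$, so Proposition 3(a), applied to $A'$, gives $i\in J$. Thus $A'_i\in L(F_i)$, and $A'_i\in\mathcal P_i$ by Lemma 1(c).

Conversely, choose any rows $A'_i\in\mathcal P_i$, and let $H'$ be the first block of $A'$. The matrix $H'\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is strictly diagonally dominant, hence invertible. By Proposition 1, $A'$ defines an equivalent model. It satisfies Assumption 2 by construction and Assumption 1 by Lemma 1(d).

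The set $\mathcal P_i$ contains $A_i$. It is defined by finitely many strict linear inequalities in the affine space $\{v\in L(F_i):v_i=1\}$, which has dimension $|K_i|-1$. It is bounded because a vector of $L$ is determined by its first $d$ coordinates. Part (a) now follows from Lemma 1(c).

For (b), let $R$ be the submatrix of $A$ with rows $K_i$ and columns $\{i,e\}$. The coordinate $v_e$ is constant on $\mathcal P_i$ exactly when it is a fixed multiple of $v_i$ on $L(F_i)$, that is, when $\operatorname{rank}R=1$.

We claim that $\operatorname{rank}R=2$ if and only if $R$ has two nonzero entries in distinct rows and columns. Necessity is clear. For sufficiency, such entries force $i,e\notin F_i$. A maximum matching of $F_i$ uses no equation in $K_i$, so the two entries extend it. By faithfulness,
$$\operatorname{rank}A[F_i\cup\{i,e\}]=\operatorname{rank}A[F_i]+2.$$
By Lemma 1(b), $A[F_i]$ spans the coordinates outside $K_i$. Hence $\operatorname{rank}R=2$.

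Finally, $R_{ii}=1$. So $R$ has no such pair of entries exactly when its column $e$ is zero or all its rows other than $i$ are zero. This is the condition in (b). ∎

### A.6 Proof of Theorem 2

Lemma 1 and Proposition 2 are statements about matrices, so they remain valid after deleting variant columns. Deleting columns preserves faithfulness.

*Sufficiency.* Let $A'\in\mathcal M_s$ be equivalent to $A$ and faithful after deleting $D$, where $|D|\le s$. Delete $D_0\cup D$ from both matrices. Both are now faithful, and every row of the truncated $A$ satisfies (3). By Proposition 2 applied to the truncated $A'$, each of these rows is a multiple of a row of that matrix.

Since $H$ is invertible, $H$ and $H'$ therefore have the same rows up to order and scale. Proposition 3(b), applied to both, shows that the orders agree. The unit diagonals fix the scales. Hence $H'=H$ and $A'=H'M=A$.

*Necessity.* Let $A$ be faithful, and suppose $t_i\le0$ after deleting a set $D$ of at most $s$ variants. By Lemma 1(c), the ambiguity set $K_i$ of the truncated graph contains some $k\ne i$. Replace $A_i$ by
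$$\frac{A_i+cA_k}{1+cA_{ki}}.$$
For small $c\ne0$, this gives a different equivalent model by Proposition 1. It satisfies Assumption 3, which is an open condition. By Lemma 1(d), it is faithful after deleting $D$, so it belongs to $\mathcal M_s$.

*Condition (4).* For $i\in J$ we have $|Z_i\cap N_{J\setminus\{i\}}|=|N_J|-|N_i|$. So (4) is equivalent to $\min_it_i\ge1$, which is the condition for $s=0$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* If $B_{21}\ne0$, then $Z_2\cap N_1$ is the set of valid IVs for $X_1\to X_2$. So $t_2$ is their number minus one. The same holds for $t_1$, and (b) follows from Theorem 2.

For (a), take two equivalent faithful models in which each nonzero effect has two valid IVs, $|B_{21}|\sigma_1<\sigma_2$, and $|B_{12}|\sigma_2\le\sigma_1$. These are the assumptions of Xie et al. By Proposition 2, the two models have the same rows of positive surplus, up to scale. In either model, such a row $v$ is equation 2 exactly when $|v_1|\sigma_1<|v_2|\sigma_2$. Any remaining equation has surplus at most zero, so the effect of the other phenotype in it is zero. The models thus have the same $B$, the same $\Gamma=H\Pi$, and the same valid IVs. ∎

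*Corollary 2.* Let $S_i$ be the set of variants in $N_i$, and $S_J=\bigcup_{i\in J}S_i$. Counting only variants in Definition 2 shows that $\min_it_i\ge1$ is implied by
$$|S_J|\ge|J|+\max_{i\in J}|S_i|\qquad(|J|\ge2). \tag{5}$$
In a complete network no phenotype is excluded from any equation, so the two conditions are equivalent.

The pairwise differences in $\{0,1,3\}$ are distinct, so two different sets $\{i,i+1,i+3\}$ share at most one element. The first two members of $J$ thus cover at least five variants. Each later member $i$ adds the new variant $G_{i+3}$. This proves (5) for the stated design.

Conversely, assume (5). If some $|S_i|\ge3$, then $J=[d]$ gives $g\ge d+3$. Otherwise, (5) for pairs gives $|S_k\setminus S_i|\ge2$ for all $k\neq i$. The $S_i$ are then disjoint pairs, and $g\ge2d\ge d+3$. ∎

### A.8 Proof of Theorem 3

The exponent in the theorem is $2q/t$. We choose $\kappa,x_0,\lambda,\lambda'$ in this order, and $C_*$ last. The letter $C$ denotes constants depending only on $d,t,\Lambda$ and the constants already chosen, never on $C_*$. By R1, $\|H\|$, $\|H^{-1}\|$ and all $\|m_e\|$ are at most $C$.

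For unit vectors put $\operatorname{dist}(u,u')=\min_\pm\|u\pm u'\|$. We use the following fact.

**(P)** Let a $d\times(d-1)$ matrix have smallest singular value at least $\kappa/2$ and unit normal $u$. If a unit vector $u'$ satisfies $|u'^\top p|\le x$ for every column $p$, then $\operatorname{dist}(u,u')\le Cx$.

Indeed, the projection of $u'$ on the column space has norm at most $2\sqrt d\,x/\kappa$.

**Step 1: small witness sets.** The function $\rho$ is the column rank function of a generic matrix on the graph, so we may speak of independence and span with respect to it. Following the construction of Nagamochi and Ibaraki (1992), let $I_r$ be a maximal independent subset of $Z_i\setminus(I_1\cup\dots\cup I_{r-1})$ for $r=1,\dots,t+1$. Put $Z_i^*=\bigcup_rI_r$, so that $|Z_i^*|\le(t+1)(d-1)$.

A set $D$ with $|D|\le t$ misses some $I_r$, and $I_r$ spans $Z_i\setminus Z_i^*$. Therefore
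$$\rho(Z_i^*\setminus D)=\rho(Z_i\setminus D)=d-1. \tag{6}$$

Let $W\subseteq Z_i^*$ be matchable and of size $d-1$. The minor $\mu$ of $A$ with columns $W$ and rows $[d]\setminus\{i\}$ is a nonzero polynomial in the free coefficients, from a finite list depending only on $d$. By R1 and R2, $\mathbb P(|\mu|\le x)\to0$ as $x\to0$, uniformly over regular ensembles. Also $\sigma_{\min}(M[W])\ge|\mu|/C$. The number of such $W$ is bounded. Hence we can choose $\kappa$ so that, with probability at least $1-\eta/4$,
$$\sigma_{\min}(M[W])\ge2\kappa\quad\text{for all $i$ and all such }W. \tag{7}$$

**Step 2: sampling error.** Put $\xi_e=\hat m_e-m_e$, which is zero for phenotypes. If $\mathcal E$ is the $n\times d$ error matrix, then $\hat\Pi-\Pi=H^{-1}\mathcal E^\top\mathbf G(\mathbf G^\top\mathbf G)^{-1}$. Each column of $\mathbf G(\mathbf G^\top\mathbf G)^{-1}$ has squared norm at most $\Lambda/n$. So R3 gives
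$$\mathbb P\big(\|\xi_e\|\ge x/\sqrt n\ \big|\ A\big)\le Ce^{-x^2/C}\qquad(x\ge0). \tag{8}$$
By a union bound, we can choose $x_0$ so that, with probability at least $1-\eta/4$,
$$\max_{e\in\bigcup_iZ_i^*}\|\xi_e\|\le\frac{x_0}{\sqrt n},\qquad \max_{e\in E}\|\xi_e\|\le\zeta:=x_0\sqrt{\frac{\log(2g)}n}. \tag{9}$$
Since $g\zeta\le x_0C_*^{-1/2}g^{-(d-1)/t}\sqrt{\log(2g)}$, a large $C_*$ makes both $g\zeta$ and $\zeta$ as small as we wish, uniformly in $g$. In particular, on (9), $\sigma_{\min}(\hat M[W])$ and $\sigma_{\min}(M[W])$ differ by at most $\kappa/2$ whenever $|W|=d-1$. From now on we work on the events (7) and (9).

**Step 3: every equation is found.** Let $h_i=H_i^\top/\|H_i\|$, where $H_i$ is row $i$ of $H$. Then $h_i^\top m_e=A_{ie}/\|H_i\|$.

Take a matchable $W\subseteq Z_i^*$ of size $d-1$. It is a $\kappa$-basis, and $|h_i^\top\hat m_e|\le x_0/\sqrt n$ for $e\in Z_i^*$. By (P), $\operatorname{dist}(\hat u_W,h_i)\le C/\sqrt n$. Hence $Z_i^*\subseteq\hat Z(W)$ for a suitable constant $\lambda$, which we now fix. By (6) and (7), $W$ is accepted.

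**Step 4: an accepted set gives a true equation or a coincidence.** Let $W$ be any accepted set. Put $c=H^{-\top}\hat u_W/\|H^{-\top}\hat u_W\|$, and choose $i$ with $|c_i|\ge d^{-1/2}$.

*Case (i): $|\hat Z(W)\cap N_i|\le t$.* Acceptance gives a $\kappa$-basis $W'\subseteq\hat Z(W)\cap Z_i$. The normal to $M[W']$ is $h_i$, and $|\hat u_W^\top m_e|\le\lambda/\sqrt n+\zeta\le C\zeta$ for $e\in W'$. By (P),
$$\operatorname{dist}(\hat u_W,h_i)\le C\zeta. \tag{10}$$

*Case (ii): $|\hat Z(W)\cap N_i|\ge t+1$.* Choose $D\subseteq(\hat Z(W)\cap N_i)\setminus\{i\}$ with $|D|=t$, and then a $\kappa$-basis $W'\subseteq\hat Z(W)\setminus D$. Put
$$\xi^*=\max_{e\in W'\cup D}\|\xi_e\|,\qquad \theta=\lambda/\sqrt n+\xi^*.$$
Then $|\hat u_W^\top m_e|\le\theta$ on $W'\cup D$. Let $u'$ be a unit normal to $M[W']$. By (P), $\operatorname{dist}(\hat u_W,u')\le C\theta$.

The vector $w=H^{-\top}u'/\|H^{-\top}u'\|$ is a unit normal to $A[W']$, and $\operatorname{dist}(c,w)\le C\theta\le C\zeta$. Also $|w^\top a_e|\le C|u'^\top m_e|\le C\theta$ for $e\in D$. So, for a constant $C_1$ and all large $C_*$,
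$$\operatorname{rank}A[W']=d-1,\qquad|w_i|\ge\frac1{2\sqrt d},\qquad\max_{e\in D}|w^\top a_e|\le C_1\theta. \tag{11}$$

**Step 5: coincidences are unlikely.** Fix $i$ and disjoint sets $W',D$ with $|W'|=d-1$, $|D|=t$ and $D\subseteq N_i\setminus\{i\}$. Let $V=\max_{e\in D}|w^\top a_e|$ if the first two conditions of (11) hold, and $V=\infty$ otherwise. Then $V$ depends only on the $q$ columns $W'\cup D$ of $A$.

The $t$ entries $A_{ie}$, $e\in D$, are free, and $w$ does not depend on them. With all other entries fixed, $V\le x$ confines each of them to an interval of length at most $4\sqrt d\,x$. By R1, R2 and Fubini's theorem, $\mathbb P(V\le x)\le Cx^t$.

Split according to $j=\lfloor\sqrt n\,\xi^*\rfloor$, and use the conditional bound (8). The probability of (11) is at most
$$\sum_{j\ge0}\mathbb P\Big(V\le\frac{C_1(\lambda+j+1)}{\sqrt n},\ \xi^*\ge\frac j{\sqrt n}\Big)\le Cn^{-t/2}\sum_{j\ge0}(\lambda+j+1)^te^{-j^2/C}\le Cn^{-t/2}.$$
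There are at most $d(d+g)^q$ triples $(i,W',D)$. So the probability that Case (ii) occurs for some accepted set is at most $Cg^qn^{-t/2}\le CC_*^{-t/2}$. This is at most $\eta/4$ for large $C_*$.

**Step 6: supports and directions.** Outside this event, every accepted $W$ satisfies (10) for some $i$. With the appropriate sign,
$$\big|\pm\hat u_W^\top\hat m_e-A_{ie}/\|H_i\|\big|\le C_2\zeta\qquad\text{for all }e,$$
for a constant $C_2$. Take $\tau=C_2\zeta$, which defines $\lambda'$.

By R1 and R2, each free coefficient has density at most $C$. Hence, except with probability $Cg\tau\le\eta/4$, we have $|A_{ie}|/\|H_i\|>2\tau$ for every free coefficient. The same inequality holds for the diagonal entries because $\tau$ is small. The recorded support is then exactly $N_i$.

The sets $N_i$ are distinct because the surpluses are positive, and by Step 3 each of them is recorded. So Algorithm 2 keeps $d$ vectors, one within $C\zeta$ of each $\pm h_i$.

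For the vectors $h_i$, the true order gives the product $\prod_i\|H_i\|^{-1}\ge1/C$. By R1, every other order gives at most $1-1/\Lambda$ times this value. For small $\zeta$ the algorithm therefore selects the true order, and $|\hat B_{ij}-B_{ij}|\le C\zeta$. The four failure probabilities sum to at most $\eta$. ∎

### A.9 Proof of Theorem 4

We hide the exclusions of equation 1 among fully pleiotropic variants and use the standard second-moment method. Here $C$ depends only on $d,t$. Since $n\ge1$, taking $c_*$ small forces $g$ to be as large as needed.

**Step 1: the ensembles.** Put $\beta=1/(2d)$. Draw the off-diagonal entries in rows $2,\dots,d$ of $B$ independently and uniformly from $[0,\beta]$. Independently draw $b=(B_{12},\dots,B_{1d})$ uniformly from a cube $\mathcal C$, which is either $[0,\beta/3]^{d-1}$ or $[2\beta/3,\beta]^{d-1}$. Then $\|B\|\le1/2$, so $\|H^{-1}\|\le2$ and $|\det H|\ge2^{-d}$.

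Fix disjoint sets $W_2,\dots,W_d$ of $q$ variants each, and call the remaining variants the *pool*. Let $W_1$ be a $q$-subset of the pool. Given $B$, draw the columns of $\Pi$ independently:

- For $e\in W_i$, draw the coordinates other than $i$ independently and uniformly from $[-1,1]$, and set $\Pi_{ie}=\sum_{j\ne i}B_{ij}\Pi_{je}$.
- For any other variant, draw $\Pi_{1e}$ uniformly from $[-2,2]$ and the other coordinates uniformly from $[-1,1]$, all independently.

Set $\Gamma=H\Pi$ and $\varepsilon\sim\mathcal N(0,HH^\top)$. Almost surely $Z_i=W_i$, so $t_i=q-(d-1)=t$.

For $e\in W_i$, the free entries of column $e$ of $\Gamma$ are the image of a uniform vector under the Schur complement of $H_{ii}=1$ in $H$. This matrix has determinant $\det H$. For the other variants the map is $H$ itself. Thus, given $B$, the variant columns are independent and their free entries have densities at most $C$. The entries of $B$ are independent with densities at most $C$. Hence R1–R3 hold once $\Lambda$ is large enough in terms of $d,t$.

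**Step 2: a more informative experiment.** Put $\delta=(\Lambda n)^{-1/2}\le1$. For each variant let
$$x_e=(\Pi_{2e},\dots,\Pi_{de}),\qquad z_e=\Pi_{1e}+\delta\nu_e,$$
with independent standard normal $\nu_e$. The reduced-form errors $H^{-1}\varepsilon$ are standard normal. Given $\Pi$, the $n$ observations of $X_1$ therefore have the law of $\mathbf Gz$ plus independent $\mathcal N(0,I-\delta^2\mathbf G\mathbf G^\top)$ noise. This covariance is positive semidefinite because $\|\mathbf G\|^2\le\Lambda n$.

So the data can be simulated from $T=(x_e,z_e)_{e\in\text{pool}}$, using randomness whose law does not depend on $(W_1,b)$. It suffices to consider randomized procedures based on $T$.

**Step 3: the second moment.** Let $\phi_\delta$ be the $\mathcal N(0,\delta^2)$ density, and let $f$ be its convolution with the uniform density on $[-2,2]$. Let $Q$ be the law under which all $x_e$ and $z_e$ are independent, with $x_e$ uniform on $[-1,1]^{d-1}$ and $z_e\sim f$.

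Take $r=\lceil2/\eta\rceil$ disjoint subsets of the pool, each of size $m\ge\max\{q,g/(2r)\}$. For one such subset $\mathcal S$ and either cube $\mathcal C$, let $P$ be the law of $T$ when $W_1$ is a uniformly random $q$-subset of $\mathcal S$. Then
$$\frac{dP}{dQ}=\mathbb E_{W_1,b}\prod_{e\in W_1}\frac{\phi_\delta(z_e-b^\top x_e)}{f(z_e)}.$$
Under $Q$, the factors are independent with mean one. With an independent copy $(W_1',b')$, we obtain
$$1+\chi^2(P,Q)=\mathbb E\,R(b,b')^{|W_1\cap W_1'|},\qquad R(b,b')=\mathbb E_x\int\frac{\phi_\delta(z-b^\top x)\,\phi_\delta(z-b'^\top x)}{f(z)}\,dz .$$

For $|z|\le2$ we have $f(z)\ge1/C$. For $|z|>2$, since $|b^\top x|\le1$,
$$f(z)\ge\tfrac14\phi_\delta(|z|-1)\ge\tfrac14\phi_\delta(z-b^\top x).$$
Hence $R\le4+C\,\mathbb E_x\phi_{\sqrt2\delta}((b-b')^\top x)$. The last expectation is at most $1/\delta$. It is also at most $1/(2\|b-b'\|_\infty)$, which bounds the density of $(b-b')^\top x$. Therefore
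$$R\le\frac C{\delta+\|b-b'\|_\infty},\qquad \mathbb ER^q\le C\int_0^\infty\frac{y^{d-2}\,dy}{(\delta+y)^q}\le C\delta^{-t}.$$

Jensen's inequality gives $\mathbb ER^j\le(C\delta^{-t})^{j/q}$ for $1\le j\le q$. The overlap is independent of $(b,b')$, and $\mathbb P(|W_1\cap W_1'|=j)\le(q^2/m)^j$. Thus
$$\chi^2(P,Q)\le\sum_{j=1}^q\Big(\frac{C\delta^{-t/q}}m\Big)^j\le\sum_{j=1}^q\big(Cr(\Lambda c_*)^{t/(2q)}\big)^j.$$
Choose $c_*$ so that this is at most $\eta^2$. Then $P$ and $Q$ are within total variation distance $\eta/2$, for every $\mathcal S$ and both cubes.

**Step 4: conclusion.** The $r$ events "the reported $Z_1$ is a nonempty subset of $\mathcal S$" are disjoint. One of them has $Q$-probability at most $\eta/2$, and hence probability at most $\eta$ under the corresponding $P$. Since $P$ averages over $W_1$, some fixed $W_1$ gives a regular ensemble in which the graph is recovered with probability at most $\eta$.

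Likewise, one of the events $\{\hat B_{12}<\beta/2\}$ and $\{\hat B_{12}>\beta/2\}$ has $Q$-probability at most $1/2$. Take the cube on that side of $\beta/2$. An error below $\beta/6=1/(12d)$ implies that event, which has $P$-probability at most $(1+\eta)/2$. Fixing a suitable $W_1$ completes the proof. ∎
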